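# ReFill: When Hyperedge Filling Learns Optimal Node Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperedge filling trains a model to name the missing node of a hyperedge. It works well as pre-training for node classification, but it has been unclear whether it extracts all the class information in a hypergraph. We answer this question for sparse hypergraph block models with arbitrary node features. Our main result is a label-free, black-box reduction, ReFill. If a classifier with few labels beats a linear probe on a model's filling probabilities by $\gamma$ in squared error, then ReFill lowers the filling loss by $\Omega(\gamma^r)$, up to sampling terms. The exponent $r$ is an explicit invariant of the hyperedge kernel. When it is finite, near-optimal filling yields near-Bayes-optimal classification. Moreover, filling that is near-optimal *among efficient algorithms* nearly matches every efficient classifier with few labels. For every degree-regular kernel, the exponent is best possible, and it is infinite exactly when optimal filling can fail.

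## 1 Introduction

Group interactions are often plentiful where node labels are scarce. Kim et al. (2024) exploit this through *hyperedge filling*: hide one member of a hyperedge and predict it from the others. Their method, HypeBoy, learns representations that classify nodes well from very few labels.

Their analysis concerns two Gaussian classes and one gradient step. It shows that, on a favorable event, the step improves on the raw feature. The larger hope behind the task is that a model which fills well has learned everything useful about the classes. This raises three questions. **(a)** For which hypergraphs does optimal filling give optimal classification? **(b)** How much classification error can a small excess in filling loss hide? **(c)** What remains true if optimal filling is computationally infeasible?

The last question matters because sparse block models are believed to have regimes in which no efficient algorithm approaches the Bayes optimum (Decelle et al., 2011). Our contributions are as follows.

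- **Guarantee.** We bound the excess risk of a linear probe, relative to any classifier, by the $r$-th root of an achievable improvement in filling loss. We assume no homophily and no model of the features (Section 3).
- **Exact criterion.** For every degree-regular kernel, we prove a matching lower bound. It identifies both the optimal exponent and the kernels on which filling can fail (Sections 3 and 5).
- **Reduction.** ReFill constructs the improvement from a single hypergraph, without labels or knowledge of the kernel. It preserves polynomial running time for classifiers that use $O(\log n)$ labels (Section 4).

## 2 Related Work

**Theory of self-supervised learning (SSL).** Downstream guarantees have been derived from conditional independence (Lee et al., 2021), redundancy between views (Tosh et al., 2021), cluster structure (HaoChen et al., 2021), and approximate sufficiency (Lin & Mei, 2025). These analyses use independent examples and charge the representation for its distance from a population optimum. Here all nodes share one hypergraph, and we charge only for improvements that an algorithm can realize. Our representation follows the landmark construction of Tosh et al.

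**SSL and inference on block models.** The closest result is by Chen et al. (2026), who bound the error of a linear classifier by the excess risk of link prediction on graphs. Their excess risk is relative to an oracle that knows the classes, and they note that their bound is uninformative on sparse graphs. At bounded degree, the Bayes error is typically a positive constant, so we compare with the best attainable error. Mossel et al. (2024) relate detection to weak recovery in sparse hypergraphs. Their equivalence concerns whether chance can be beaten, whereas ours concerns the optimal risk.

**Loss minimization and multicalibration.** Turning a successful auditor into a lower loss is the basis of multicalibration (Hébert-Johnson et al., 2018). Błasiok et al. (2024) use this idea to obtain guarantees for models whose loss cannot easily be improved. There the audited target is observed, while our classes are hidden. We use other members of a hyperedge in their place, in the spirit of co-training (Blum & Mitchell, 1998). We also use the stabilizing effect of subsampling (Soloff et al., 2024) and the second-moment method for block models (Banks et al., 2016).

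## 3 Task and Theoretical Analysis

**Preliminaries.** The node set is $V=[n]$, with $n\ge3$. Hyperedges have size $k\ge2$, and there are $K\ge2$ classes with positive proportions $\pi_a$. Averages ($\operatorname{avg}$), inner products and norms on $V^j$ use the uniform probability measure. On $[K]$ they use $\pi$.

### 3.1 Basic setting

**Assumption 1 (Classes and features).** The assignment $\sigma\in[K]^V$ has exactly $\pi_an$ nodes in class $a$. The joint distribution of $\sigma$ and the features $X$ is otherwise arbitrary.

**Assumption 2 (Topology).** The kernel $W:[K]^k\to(0,\infty)$ is symmetric and has mean one under $\pi^{\otimes k}$. Put $\Lambda(e)=W(\sigma_{e_1},\dots,\sigma_{e_k})$ and $m=\alpha n$, where $\alpha>0$. Given $(\sigma,X)$, the hyperedge multiset $H$ contains each $e\in V^k$ an independent $\mathrm{Poisson}(m\Lambda(e)/n^k)$ number of times.

Features may be dependent across nodes, and hyperedges of other sizes can be included in $X$. Fix any $B\ge\max W/\min W$. Positive constants $C,c$ depend only on $(k,\pi,W,\alpha,B)$ and may change between lines.

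**Fillers.** Let $\mathcal D=\{g:V\to[1/B,B]\ :\ \operatorname{avg}g=1\}$. A *filler* is a randomized algorithm $A$ that receives $(X,H)$ and returns $\phi_q\in\mathcal D$ for each query $q\in V^{k-1}$. It assigns probability $\phi_q(v)/n$ to the completion $v$. Its cross-entropy on a fresh hyperedge, minus $\log n$, is
$$\mathcal L(A)=-\mathbb E\operatorname{avg}_{v,q}\Lambda(v,q)\log\phi_q(v).$$
The Bayes predictor is a filler. So is the whole HypeBoy pipeline, training included, when $B\ge e^2$.

**Classifiers.** Let $y(v)$ be the one-hot vector of $\sigma_v$, and let $y_a$ be the indicator of class $a$. A *classifier with $L$ labels* is a randomized algorithm $F$ that receives $(X,H)$ and $L$ independent uniform nodes with their classes. It returns $f:V\to\mathbb R^K$, and its risk is
$$\mathcal R(F)=\mathbb E\operatorname{avg}_v|f(v)-y(v)|^2 .$$
The classifier may know the data distribution.

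**Probe.** We represent a node by its filling probabilities and an intercept:
$$z_v=\big(1,(\phi_q(v))_q\big)\in\mathbb R\oplus L^2(V^{k-1}).$$
The classifier $\mathrm{Probe}_\ell(A)$ uses $\ell$ labels. It outputs $\Theta z_v$, where $\Theta$ minimizes $\frac1\ell\sum_{i\le\ell}|\Theta z_{v_i}-y(v_i)|^2+\lambda\|\Theta\|_{\rm HS}^2$. Keeping only $\ell^2$ random queries preserves all our upper bounds (Lemma 1).

### 3.2 The filling exponent

A *direction* is a nonzero function $\nu:[K]\to\mathbb R$ with mean zero. For independent $a_1,\dots,a_k\sim\pi$, define
$$t_j(\nu)=\mathbb E\big[W(a_1,\dots,a_k)\,\nu(a_1)\cdots\nu(a_j)\big],\qquad 1\le j\le k,$$
$$w_i(\nu)(a)=\mathbb E\big[W(a,a_2,\dots,a_k)\,\nu(a_2)\cdots\nu(a_{i+1})\big],\qquad 1\le i<k.$$

**Definition 1 (Filling exponent).** With $\min\emptyset=\infty$, let
$$r(\nu)=\min\big(\{j:t_j(\nu)\ne0\}\cup\{2i:w_i(\nu)\ne0\}\big),\qquad r(W)=\max_\nu r(\nu).$$
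A direction with $r(\nu)=\infty$ is *blind*.

Suppose we have a weak estimate of $\nu(\sigma_v)$ at each node. Then $r(\nu)$ counts how many estimates must be multiplied before they help with filling. They can lie in one hyperedge ($t_j$), or in two hyperedges that share a node ($w_i$).

Since $t_1=\langle1,w_1\rangle$ and $t_{i+1}=\langle\nu,w_i\rangle$, a direction is blind exactly when all $w_i$ vanish. A finite exponent is therefore at most $2k-2$.

### 3.3 Optimal filling gives optimal classification

**Theorem 1 (Reduction).** *Let $r=r(W)<\infty$, $\ell\ge1$ and $\lambda=\ell^{-r/(r+1)}$. For any filler $A$ and any classifier $F$ with $L$ labels, let $A'$ be the filler constructed by ReFill. Put*
$$\varepsilon=\max\{\mathcal L(A)-\mathcal L(A'),0\},\qquad \rho=(L+\log n)^{1/3}n^{-1/6}.$$
*Then*
$$\mathcal R(\mathrm{Probe}_\ell(A))\le\mathcal R(F)+C\big((\varepsilon+\rho)^{1/r}+\ell^{-1/(r+1)}\big).\tag{1}$$
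*The filler $A'$ uses no labels. It needs $K^L\operatorname{poly}(n+|H|)$ real-number operations and black-box calls to $A$ and $F$.*

*Proof.* See Appendix A.2. ∎

Theorem 1 does not require $A$ to be close to the Bayes predictor. It therefore has both a statistical and a computational consequence.

**Corollary 1 (Optimality).** *Let $r<\infty$, fix $\ell$ and $\varepsilon$, and let $n\to\infty$. Suppose that one of the following holds.*

1. *$\limsup(\mathcal L(A)-\mathcal L(A'))\le\varepsilon$ for all fillers $A'$, and $F$ is any classifier with $o(\sqrt n)$ labels.*
2. *$A$ runs in polynomial time, the same inequality holds for all polynomial-time fillers $A'$, and $F$ is any polynomial-time classifier with $O(\log n)$ labels.*

*Then the probe's risk exceeds that of $F$ by at most $b+o(1)$, where $b=C(\varepsilon^{1/r}+\ell^{-1/(r+1)})$. Its argmax accuracy is at most $\frac32\sqrt b+o(1)$ below that of $F$.*

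*Proof.* See Appendix A.2. ∎

**Fixed computational budgets.** The pigeonhole argument of Błasiok et al. (2024) gives a version with no near-optimality hypothesis beyond the budget itself. Fix $n$, and measure cost in the worst case over inputs with at most $2m$ hyperedges. For $L\le\log n$, ReFill multiplies cost by at most $n^{c_0}$, for a constant $c_0$.

The least loss at budget $n^{c_0s}$ is nonincreasing in $s=1,2,\dots$ and lies in $[-\log B,0]$. It thus drops by more than $\varepsilon$ at no more than $(\log B)/\varepsilon$ values of $s$. At every other budget, each loss-minimizing filler satisfies (1) against every classifier of the same budget with $L\le\log n$.

### 3.4 The exponent is exact

Call $W$ *regular* if $\mathbb E\,W(a,a_2,\dots,a_k)=1$ for every $a$. This is the usual condition that all classes have the same expected degree.

**Theorem 2 (Sharpness).** *Let $W$ be regular, let $r=r(W)\le\infty$, and suppose $\alpha k^2\|W-1\|_\infty^2\le1/4$. For each $\theta\in(0,1/2]$, there is a distribution of $(\sigma,X)$, with one feature bit per node, such that:*

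1. *The uniform filler $\phi\equiv1$ has loss within $C(\theta^{2r}+n^{-1}\log n)$ of the Bayes loss, where $\theta^\infty=0$.*
2. *A linear-time classifier without labels beats every probe of this filler by $c\theta^2$ in risk. For equal class sizes, another beats every probe by $c\theta$ in accuracy.*

*If $r=\infty$, the risk gap persists up to $o(1)$ for every asymptotically optimal filler and every fixed $\ell$ and $\lambda>0$.*

*Proof.* See Appendix A.3. ∎

Letting $\theta\to0$ shows that the exponent $1/r$ in (1) cannot be increased for any regular kernel. Together, the theorems give an exact criterion: **for a regular kernel, optimal filling yields Bayes-optimal classification at all densities and for all features if and only if there is no blind direction.**

**Beyond block models.** A guarantee survives without class-based structure. Let $\Lambda:V^k\to(0,\infty)$ be any symmetric random function with average one and $\max\Lambda/\min\Lambda\le B$. It may have any joint distribution with $(\sigma,X)$. Given $(\sigma,X,\Lambda)$, generate $H$ as before. Let $\Lambda_2$ be the population clique-expansion operator,
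$$(\Lambda_2g)(u)=\operatorname{avg}_q\Lambda(u,q)\,g(q_1).$$

**Theorem 3 (General intensities).** *Suppose random functions $g_a$ satisfy $\|g_a\|\le M$ and $\mathbb E\sum_a\|y_a-\Lambda_2g_a\|^2\le\kappa$. Let $\lambda=\ell^{-2/3}$ and $\delta=\varepsilon+\rho+\lambda$, with $\varepsilon,\rho$ as in Theorem 1. Then*
$$\mathcal R(\mathrm{Probe}_\ell(A))\le\mathcal R(F)+4\kappa+C(1+M^2)\sqrt\delta\,\log(3+1/\delta),$$
*where $C$ depends only on $(k,K,\alpha,B)$.*

*Proof.* See Appendix A.4. ∎

## 4 Proposed Reduction

ReFill has three steps. We first describe Steps 1 and 2 as if the $L$ labels were available, and Step 3 removes them. All runs of $F$ use the same labeled nodes. All other randomness is fresh in each run. To *thin at rate $\eta$* is to delete each hyperedge independently with probability $\eta$.

### 4.1 Step 1: Extracting what the representation misses

Thin $H$ at rate $\eta=n^{-2/3}$. Call the kept part $H^-$ and the deleted part $S$. Run $A$ and $F$ on $H^-$ to obtain $\phi^-$ and $f$. Using the representation given by $\phi^-$, define
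$$(Tx)(v)=\langle z_v,x\rangle,\qquad P=(I+TT^*/\lambda)^{-1}.$$
Choose a class $a$ uniformly, and set
$$\chi=\frac{Pf_a}{\langle f_a,Pf_a\rangle^{1/2}},\qquad \psi=\chi-\operatorname{avg}\chi ,$$
with $\chi=0$ if $f_a=0$. We call $\psi$ the *witness*.

**Role.** The witness is nearly orthogonal to the filling probabilities. If $F$ beats the probe, the witness is also correlated with the classes.

### 4.2 Step 2: Building candidate fillers

Let $\phi$ be the output of $A$ on $H$. The first candidate is $(\phi+\phi^-)/2$. The others use two kinds of correction $\Delta_q:V\to\mathbb R$. Empty products equal one.

**One-hyperedge corrections.** For $1\le j\le k$, let
$$\hat t=\frac1{\eta m}\sum_{e\in S}\prod_{h=1}^j\psi(e_h),\qquad \Delta_q(v)=\hat t\,\psi(v)\prod_{h=1}^{j-1}\psi(q_h).\tag{2}$$

**Two-hyperedge corrections.** For each copy $e\in H$, run Step 1 on $H-e$ to obtain a witness $\psi^e$. Let $D_u$ count the hyperedges with first entry $u$. For $1\le i<k$, let
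$$\Delta_q(v)=\frac1{D_{q_1}}\sum_{e\in H:\,e_1=q_1}\psi^e(v)\,G_e(q),\qquad G_e(q)=\prod_{h=2}^{i}\psi^e(q_h)\prod_{h=2}^{i+1}\psi^e(e_h).\tag{3}$$
Averages over no hyperedges are zero.

Each correction and each $\tau\in\{0,1/n,\dots,1\}$ give a candidate
$$\phi'_q=\arg\max_{g\in\mathcal D}\ \big\{\tau\langle g,\Delta_q\rangle-\langle g,\log(g/\phi_q)\rangle\big\}.\tag{4}$$
Explicitly, $\phi'_q$ is a suitable multiple of $\phi_q\exp(\tau\Delta_q)$, clipped to $[1/B,B]$.

**Role.** The first candidate helps when $A$ is unstable under thinning. Corrections (2) and (3) detect $t_j$ and $w_i$, respectively. Removing $e$ prevents the witness from having seen it. Thinning ensures that, on average, no single removal changes the witness's second moments much, even if $A$ and $F$ are discontinuous.

### 4.3 Step 3: Selecting without labels

Draw $L$ uniform nodes, and thin $H$ at rate $\eta'=\min\{1,\rho/\sqrt n\}$. On the kept part, compute every candidate under each of the $K^L$ guesses for the labels. Return the one with the smallest empirical filling loss on the deleted part. This defines $A'$.

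**Role.** One guess is correct, and the held-out hyperedges suffice to select a filler that is almost as good.

## 5 Results on Specific Models

The table lists exponents of regular kernels. Where a formula is given, classes have equal sizes, and $\beta\ne0$ is small enough that $W>0$.

| Model | Kernel | $r(W)$ |
|---|---|---|
| Nonsingular pair interactions | $\nu\mapsto w_1(\nu)$ is injective | $2$ |
| Affinity model of Kim et al. | $\frac12\prod_i(1+\beta a_i)+\frac12\prod_i(1-\beta a_i)$, $a_i=\pm1$ | $2$ |
| Parity | $1+\beta\prod_i a_i$, $a_i=\pm1$ | $k$ |
| Sum modulo three | $1+\beta\operatorname{Re}\omega^{a_1+\dots+a_k}$, $a_i\in\mathbb Z_3$ | $2k-2$ |
| Blind example, $K=3$, $k\ge3$ | $1+\beta\sum_i\nu_2(a_i)\prod_{j\ne i}\nu_1(a_j)$ | $\infty$ |

Here $\omega$ is a primitive cube root of unity, and $\nu_1,\nu_2$ are orthonormal directions.

**Pairwise signal.** Regularity gives $t_1=0$, which proves the first row. It covers homophily, heterophily and mixtures of the two. The second row is the Poisson, fixed-size version of the model of Kim et al., with affinity $(1+\beta)/2$. There $w_1(\nu)=\beta^2\nu$. For graphs ($k=2$), the first row lists all regular kernels with finite exponent.

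**Higher-order signal.** In the last three rows, only $t_k$ and $w_{k-1}$ can be nonzero. For parity, both are nonzero. For sums modulo three, $\zeta=\mathbb E[\nu(a)\omega^a]$ ranges over all nonzero complex numbers. Hence $t_k=\beta\operatorname{Re}\zeta^k$ vanishes for some direction, while $w_{k-1}(a)=\beta\operatorname{Re}(\omega^a\zeta^{k-1})$ is never the zero function.

For $k\ge3$, two members of a fresh hyperedge are independent and uniform in these two models. Optimal prediction of clique-expansion edges then learns nothing, whereas optimal filling gives optimal classification.

**Failure.** In the last row, each term of $w_{k-1}(\nu_2)$ contains a factor $\langle1,\nu_2\rangle$ or $\langle\nu_1,\nu_2\rangle$, so $\nu_2$ is blind. This happens even though the $K\times K^{k-1}$ matrix of $W$ has full rank.

## 6 Conclusion

We showed that a classifier's advantage over the probe can be converted into better hyperedge filling, unless the kernel has a blind direction. We also determined the exact exponent of this conversion for every regular kernel.

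The results concern held-out loss and probes on filling probabilities. They do not show that gradient descent finds a good filler, or that a linear probe before the projection heads suffices. The exponent is a worst case over densities and features, and particular instances may have better rates.

## A Appendix

### A.1 Analysis of ReFill

This subsection applies to the general intensities of Theorem 3. Note that $1/B\le\Lambda\le B$. We assume $\lambda\ell\ge1$ and put $\delta=\varepsilon+\rho+\lambda$, so that $\delta\ge n^{-1/6}$.

We use three standard facts. Each holds conditionally on $(\sigma,X,\Lambda)$ and the labeled nodes.

- **(P1)** The kept and deleted parts of a thinning are independent Poisson processes.
- **(P2)** Thinning at rate $\eta$ changes the law of $H$ by at most $\eta\sqrt m$ in total variation. Indeed, only the law of $|H|$ changes, and $\mathrm{KL}(\mathrm{Poisson}((1-\eta)m)\,\|\,\mathrm{Poisson}(m))\le\eta^2m$.
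- **(P3)** Mecke's formula: $\mathbb E\sum_{e\in H}\Psi(e,H-e)=m\operatorname{avg}_e\Lambda(e)\,\mathbb E\Psi(e,H)$.

With $T$ and $P$ formed from a run of $A$ on $H$, define
$$\mathcal R_\lambda=\mathbb E\sum_a\min_x\big(\|y_a-Tx\|^2+\lambda\|x\|^2\big)=\mathbb E\sum_a\langle y_a,Py_a\rangle\le1 .$$

**Lemma 1 (Probe).** *We have $\mathcal R(\mathrm{Probe}_\ell(A))\le\mathcal R_\lambda+C/(\lambda\ell)$. This remains true if the representation keeps only $\ell^2$ independent uniform queries, with the averaged norm.*

*Proof.* Consider ridge regression on $\ell+1$ labeled nodes, with summed squared loss and penalty $\mu=\lambda\ell$. By the Sherman–Morrison formula, the leave-one-out residual at the $i$-th node equals its fitted residual times
$$1+\Big\langle z_i,\Big(\mu I+\sum_{j\ne i}z_j\otimes z_j\Big)^{-1}z_i\Big\rangle\le1+2B^2/\mu .$$
By exchangeability, the probe's risk is the expected squared leave-one-out residual. The expected mean squared fitted residual is at most $\mathcal R_\lambda$, by comparison with the population minimizer. So the risk is at most $(1+2B^2/\mu)^2\mathcal R_\lambda$.

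Sampling $\ell^2$ queries changes $TT^*$ by at most $B^2/\ell$ in expected Hilbert–Schmidt norm. By the resolvent identity, it changes $\mathcal R_\lambda$ by at most $B^2/(\lambda\ell)$. ∎

In particular, the probe's risk is at most $C$. Theorems 1 and 3 are therefore trivial when $\delta>1$, and we assume $\delta\le1$ below.

**Lemma 2 (Witness).** *The witness satisfies $\operatorname{avg}\psi=0$, $\|\psi\|\le1$ and $\operatorname{avg}_q\langle\phi^-_q,\psi\rangle^2\le2\lambda$. With $a$ the class chosen in Step 1,*
$$\mathcal R_\lambda-\mathcal R(F)\le2K\,\mathbb E\langle y_a,\psi\rangle^2+C\delta.\tag{5}$$

*Proof.* We have $\|\chi\|^2+\|T^*\chi\|^2/\lambda=\langle\chi,P^{-1}\chi\rangle\le1$, and
$$\|T^*\chi\|^2=\langle1,\chi\rangle^2+\operatorname{avg}_q\langle\phi^-_q,\chi\rangle^2 .$$
Since $\langle\phi_q^-,\psi\rangle=\langle\phi_q^-,\chi\rangle-\langle1,\chi\rangle$, the first three claims follow.

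For (5), first run Step 1 without thinning. Put $s=\langle f_a,Pf_a\rangle^{1/2}$. Since $P\preceq I$,
$$\|y_a-f_a\|^2\ge\langle y_a,Py_a\rangle-2s\langle y_a,\chi\rangle+s^2\ge\langle y_a,Py_a\rangle-\langle y_a,\chi\rangle^2 .$$
Also, $\langle y_a,\chi\rangle^2\le2\langle y_a,\psi\rangle^2+2\lambda$. Sum over $a$ and take expectations. By (P2), restoring the thinning changes $\mathbb E\langle y_a,\psi\rangle^2$ by at most $Cn^{-1/6}$. ∎

**Lemma 3 (Selection).** *Every candidate of Step 2, run on $H$ with the true labels, has expected loss at least $\mathcal L(A)-C\delta$.*

*Proof.* Step 3 compares $N$ outputs, where $\log N\le C(L+\log n)$. Condition on the kept part, these outputs and $\Lambda$. Given their number, the held-out hyperedges are independent with density $\Lambda$. That number is at least $\eta'm/2$, except with probability at most $4/(\eta'm)\le C\rho$.

All losses lie in $[-\log B,\log B]$. By Hoeffding's maximal inequality, the selected loss exceeds the best of the $N$ losses, in expectation, by at most
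$$C\sqrt{\log N/(\eta'm)}+C\rho\le C\rho .$$
The outputs include the given candidate with the true labels. By (P2), running it on the kept part changes its expected loss by at most $C\eta'\sqrt m\le C\rho$. Its loss on $H$ is thus at least $\mathcal L(A')-C\rho\ge\mathcal L(A)-C\delta$. ∎

**Lemma 4 (Orthogonality).** $\mathbb E\operatorname{avg}_q\langle\phi_q,\psi\rangle^2\le C\delta$.

*Proof.* For $x,x'\in(0,B]$, strong convexity gives
$$-\log\frac{x+x'}2\le-\frac{\log x+\log x'}2-\frac{(x-x')^2}{8B^2}.\tag{6}$$
By (P2), the candidate $(\phi+\phi^-)/2$ therefore has loss at most
$$\mathcal L(A)+Cn^{-1/6}-\frac1{8B^3}\,\mathbb E\operatorname{avg}_q\|\phi_q-\phi_q^-\|^2 .$$
Lemma 3 bounds the last expectation by $C\delta$. Now use Lemma 2 and
$$\langle\phi_q,\psi\rangle^2\le2\langle\phi_q^-,\psi\rangle^2+2\|\phi_q-\phi^-_q\|^2.\qquad∎$$

For a correction $\Delta$, define
$$\mathrm{Signal}=\mathbb E\operatorname{avg}_{v,q}\Lambda(v,q)\Delta_q(v),\qquad \mathrm{Fit}=\mathbb E\operatorname{avg}_q|\langle\phi_q,\Delta_q\rangle|,\qquad \mathrm{Size}=\mathbb E\operatorname{avg}_q\|\Delta_q\|^2 .$$

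**Lemma 5 (Update).** *If a correction of Step 2 has $\mathrm{Size}\le C$, then for all $\tau\in(0,1]$,*
$$\mathrm{Signal}\le B\cdot\mathrm{Fit}+\tfrac12\tau B^2\cdot\mathrm{Size}+C\delta/\tau .$$

*Proof.* Fix $q$ and omit the subscript. Let $\bar\Lambda=\operatorname{avg}_v\Lambda(v,q)$ and $p=\Lambda(\cdot,q)/\bar\Lambda$, so that $p\in\mathcal D$. First-order optimality in (4) gives
$$\langle\tau\Delta-\log(\phi'/\phi),\,p-\phi'\rangle\le0 .$$
Strong convexity of $x\log x$ gives $\langle\phi',\log(\phi'/\phi)\rangle\ge\|\phi'-\phi\|^2/(2B)$. Hence
$$\langle p,\log(\phi'/\phi)\rangle\ge\tau\langle p-\phi',\Delta\rangle+\frac{\|\phi'-\phi\|^2}{2B}\ge\tau\langle p-\phi,\Delta\rangle-\frac{B\tau^2}2\|\Delta\|^2 .$$
Multiply by $\bar\Lambda\le B$, average over $q$, and take expectations. The candidate improves on $A$ by at least
$$\tau\,\mathrm{Signal}-\tau B\,\mathrm{Fit}-\tfrac12\tau^2B^2\,\mathrm{Size}.$$
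By Lemma 3, this is at most $C\delta$ for $\tau$ on the grid. Its coefficients are bounded by Cauchy–Schwarz, so passing to any $\tau\in(0,1]$ costs at most $C/n\le C\delta$. ∎

Define the node-level analogues of $t_j$ and $w_i$:
$$t_j[\psi]=\operatorname{avg}_e\Lambda(e)\prod_{h\le j}\psi(e_h),\qquad w_i[\psi](u)=\operatorname{avg}_q\Lambda(u,q)\prod_{h\le i}\psi(q_h).$$
Both are at most $B$ in absolute value.

**Lemma 6 (One hyperedge).** $\mathbb E\,t_j[\psi]^2\le C\delta$ *for $1\le j\le k$.*

*Proof.* Use correction (2), and put $x=\mathbb E\,t_j[\psi]^2$. By (P1), given $\Lambda$ and $\psi$, the variable $\hat t$ has mean $t_j[\psi]$ and variance at most $B/(\eta m)\le C\delta$. Thus
$$\mathrm{Signal}=\mathbb E\big[\hat t\,t_j[\psi]\big]=x,\qquad \mathrm{Size}\le\mathbb E\,\hat t^{\,2}\le x+C\delta .$$
Cauchy–Schwarz and Lemma 4 give $\mathrm{Fit}\le C\sqrt{\delta(x+\delta)}$. Lemma 5 with $\tau=B^{-2}$ yields
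$$x\le C\sqrt{\delta(x+\delta)}+x/2+C\delta ,$$
so $x\le C\delta$. ∎

**Lemma 7 (Two hyperedges).** *For $1\le i<k$,*
$$\mathbb E\operatorname{avg}_u\frac{w_i[\psi](u)^2}{1+D_u}\le C\sqrt\delta .$$

*Proof.* We estimate the three quantities for correction (3).

*Signal.* By symmetry of $\Lambda$, and then by (P3),
$$\mathrm{Signal}=\frac1n\,\mathbb E\sum_{e\in H}\frac{w_i[\psi^e](e_1)}{D_{e_1}}\prod_{h=2}^{i+1}\psi^e(e_h)=\alpha\,\mathbb E\operatorname{avg}_u\frac{w_i[\psi](u)^2}{1+D_u}.$$
Here we used that $\psi^e$ is computed from $H-e$, and that $D_{e_1}(H)=1+D_{e_1}(H-e)$.

*Size.* Write $\operatorname{avg}_{q,e}$ for $\operatorname{avg}_q D_{q_1}^{-1}\sum_{e\in H:\,e_1=q_1}$. Jensen's inequality, $\|\psi^e\|\le1$ and (P3) give
$$\mathrm{Size}\le\mathbb E\operatorname{avg}_{q,e}G_e(q)^2\le\frac1n\,\mathbb E\sum_{e\in H}\prod_{h=2}^{i+1}\psi^e(e_h)^2\le\alpha B .$$

*Fit.* By Cauchy–Schwarz and the last display,
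$$\mathrm{Fit}^2\le\alpha B\ \mathbb E\operatorname{avg}_{q,e}\langle\phi_q,\psi^e\rangle^2 .$$
Lemma 4 does not apply directly, because $e$ depends on $q$. Condition on $(\sigma,X,\Lambda,H,\phi)$ and the labeled nodes, and write $\mathbb E'$ for the remaining expectation. Put
$$\Gamma=\mathbb E'[\psi\otimes\psi],\qquad \Gamma_e=\mathbb E'[\psi^e\otimes\psi^e]=\mathbb E'[\psi\otimes\psi\mid e\in S].$$
The variables $\xi_e=(\mathbf 1_{e\in S}-\eta)/\sqrt{\eta(1-\eta)}$ are orthonormal, and
$$\mathbb E'[\xi_e\,\psi\otimes\psi]=\sqrt{\eta/(1-\eta)}\,(\Gamma_e-\Gamma).$$
Since $\|\psi\otimes\psi\|\le1$, Bessel's inequality gives $\sum_{e\in H}\|\Gamma_e-\Gamma\|^2\le1/\eta$.

In $\operatorname{avg}_{q,e}$, each $e$ has weight at most $1/n$, and the weights sum to at most one. Therefore
$$\operatorname{avg}_{q,e}\|\Gamma_e-\Gamma\|\le(\eta n)^{-1/2}=n^{-1/6}.$$
Moreover,
$$\mathbb E'\langle\phi_q,\psi^e\rangle^2=\langle\phi_q\otimes\phi_q,\Gamma_e\rangle\le\mathbb E'\langle\phi_q,\psi\rangle^2+B^2\|\Gamma_e-\Gamma\| .$$
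Lemma 4 now gives $\mathrm{Fit}\le C\sqrt\delta$. Apply Lemma 5 with $\tau=\sqrt\delta$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\nu(a)$ be the mean of $\psi$ over class $a$. Then $\nu$ has mean zero, and $\langle y_a,\psi\rangle^2\le\|\nu\|^2$. In the block model,
$$t_j[\psi]=t_j(\nu),\qquad w_i[\psi](u)=w_i(\nu)(\sigma_u).$$
If $|H|\le2m$, Jensen's inequality shows that the mean of $1/(1+D_u)$ over class $a$ is at least $1/(1+2\alpha/\pi_a)$. The event $|H|>2m$ has probability at most $1/m$. Lemmas 6 and 7 therefore give
$$\mathbb E\,t_j(\nu)^2\le C\delta,\qquad \mathbb E\|w_i(\nu)\|^2\le C\sqrt\delta .\tag{7}$$

Consider
$$U(\nu)=\sum_{j\le\min(r,k)}|t_j(\nu)|^{2/j}+\sum_{i\le r/2}\|w_i(\nu)\|^{2/i}.$$
This function is continuous and homogeneous of degree two. By Definition 1, it is positive on every direction. Compactness of the unit sphere gives $\|\nu\|^2\le CU(\nu)$. By Jensen's inequality and (7),
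$$\mathbb E\|\nu\|^2\le C\sum_{j\le r}\delta^{1/j}+C\sum_{i\le r/2}\delta^{1/(2i)}\le C\delta^{1/r}.$$
Lemma 1 and (5) now bound the probe's excess risk by $C\delta^{1/r}+C/(\lambda\ell)$. Since $\lambda^{1/r}=1/(\lambda\ell)=\ell^{-1/(r+1)}$, this proves (1).

For each label guess, ReFill computes at most $|H|+1$ witnesses and $O(kn)$ candidates. Each takes polynomially many operations besides the calls to $A$ and $F$. ∎

*Proof of Corollary 1.* In both cases $\rho\to0$, and in the second case $A'$ runs in polynomial time. This gives the risk bound.

For accuracy, let $p$ be the probe's output. Let $\hat p$ and $\hat f$ be the one-hot argmax predictions of the probe and of $F$. Let $\gamma$ be the accuracy of $F$ minus that of the probe.

The classifier $p+\sqrt b\,(\hat f-\hat p)$ uses $L+\ell$ labels and satisfies the same hypotheses as $F$. Since $p\cdot(\hat p-\hat f)\ge0$ at each node, its risk is at most
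$$\mathcal R(\mathrm{Probe}_\ell(A))-2\sqrt b\,\gamma+2b .$$
The risk bound applied to this classifier gives $2\sqrt b\,\gamma\le3b+o(1)$. ∎

### A.3 Proof of Theorem 2

Choose a direction with $r(\nu)=r$ and $\|\nu\|_\infty=1$. Let $\sigma$ be uniform among assignments with the required class sizes. Given $\sigma$, let the features $x_v\in\{\pm1\}$ be independent with means $\theta\nu(\sigma_v)$.

**First statement.** The uniform filler has loss zero, so it suffices to bound $-\mathcal L(A)$ for every filler $A$.

Let $H'$ be a conditionally independent copy of $H$, and let $\mathbb P$ be the law of $(X,H,H')$. Let $\mathbb Q$ be its law when $\theta=0$ and $W\equiv1$. With $\phi$ computed from $(X,H)$, put
$$Z=\prod_{e\in H'}\phi_{(e_2,\dots,e_k)}(e_1).$$
Then $\mathbb E_{\mathbb Q}Z=1$ and $\mathbb E_{\mathbb P}\log Z=-m\mathcal L(A)$. The variational formula for relative entropy and Jensen's inequality give
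$$-m\mathcal L(A)\le\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2 .\tag{8}$$

Given $\sigma$, the likelihood ratio is $\prod_v(1+\theta x_v\nu(\sigma_v))\prod_{e\in H+H'}\Lambda(e)$. Take two independent assignments, and let $J$ be their joint empirical distribution on $[K]^2$. Given these assignments, the $\mathbb Q$-expectation of the product of their likelihood ratios is
$$\exp\Big(n\sum_{a,a'}J(a,a')\log\big(1+\theta^2\nu(a)\nu(a')\big)+2m\,\Phi(J)\Big),$$
where
$$\Phi(J)=\sum_{\mathbf a,\mathbf a'\in[K]^k}(W(\mathbf a)-1)(W(\mathbf a')-1)\prod_{h\le k}J(a_h,a'_h).$$

By the method of types, each $J$ has probability at most $(n+1)^{2K}\exp(-n\,\mathrm{KL}(J\|\pi\otimes\pi))$. There are at most $(n+1)^{K^2}$ possible values. Define the probability distribution
$$J_0(a,a')=\pi_a\pi_{a'}\big(1+\theta^2\nu(a)\nu(a')\big).$$
The right side of (8) is then at most
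$$C\log n+n\max_J\big\{2\alpha\Phi(J)-\mathrm{KL}(J\|J_0)\big\}.\tag{9}$$

Expanding the products at $J_0$ gives
$$\Phi(J_0)=\sum_{j=1}^k\binom kj\theta^{2j}t_j(\nu)^2,\qquad \nabla\Phi(J_0)=k\sum_{i=1}^{k-1}\binom{k-1}i\theta^{2i}\,w_i(\nu)\otimes w_i(\nu).$$
The terms $j=0$ and $i=0$ vanish by regularity. Since $t_j(\nu)=0$ for $j<r$, and $w_i(\nu)=0$ for $2i<r$,
$$\Phi(J_0)\le C\theta^{2r},\qquad \|\nabla\Phi(J_0)\|_\infty\le C\theta^r .$$

Let $s=\sum_{a,a'}|J(a,a')-J_0(a,a')|$. Along the segment from $J_0$ to $J$, the second derivative of $\Phi$ is at most $k^2\|W-1\|_\infty^2s^2$. Taylor's theorem, the hypothesis on $\alpha$, and Pinsker's inequality yield
$$2\alpha\Phi(J)-\mathrm{KL}(J\|J_0)\le C\theta^{2r}+C\theta^rs+\frac{s^2}4-\frac{s^2}2\le C\theta^{2r}.$$
Together with (8) and (9), this proves the first statement.

**Second statement.** The uniform filler gives all nodes the same representation. Every probe thus has risk at least $1-\sum_a\pi_a^2$. The classifier $f_a(v)=\pi_a(1+\theta x_v\nu(a))$ has risk
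$$1-\sum_a\pi_a^2-\theta^2\sum_a\pi_a^2\nu(a)^2 .$$
For equal class sizes, every probe has accuracy $1/K$. Predicting $\arg\max_a x_v\nu(a)$ has accuracy
$$\frac1K+\frac{\theta(\max\nu-\min\nu)}{2K}.$$

**Blind kernels.** If $r=\infty$, the Bayes loss tends to zero. Let $A$ be asymptotically optimal. Applying (6) to the filler $(\phi+1)/2$ shows that $\mathbb E\operatorname{avg}_q\|\phi_q-1\|^2\to0$. Ridge regression has $\|\Theta\|_{\rm HS}^2\le1/\lambda$, so the probe's output is within $o(1)$ in mean square of a function that is constant across nodes. Its risk is therefore at least $1-\sum_a\pi_a^2-o(1)$. ∎

### A.4 Proof of Theorem 3

The operator $\Lambda_2$ is self-adjoint, and $\Lambda_2\psi=w_1[\psi]$. Hence
$$\langle y_a,\psi\rangle^2\le2\|y_a-\Lambda_2g_a\|^2+2M^2\|w_1[\psi]\|^2 .$$
Each $D_u$ is conditionally Poisson with mean at most $\alpha B$, so $\Pr(D_u>d)\le\exp(2\alpha B-d)$. Take $d=\log(3+1/\delta)$. Lemma 7 gives
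$$\mathbb E\|w_1[\psi]\|^2\le C(1+d)\sqrt\delta+B^2\exp(2\alpha B-d)\le Cd\sqrt\delta .$$
Since $a$ is uniform, (5) yields
$$\mathcal R_\lambda-\mathcal R(F)\le4\kappa+CM^2d\sqrt\delta+C\delta .$$
Finally, apply Lemma 1 with $1/(\lambda\ell)=\sqrt\lambda\le\sqrt\delta$. ∎
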